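\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\type}{\text{\rm\texttt{type}}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Rd}{{\rm Rd}}
\newcommand{\EF}{\mathcal{E}_{\rm FFN}}
\newcommand{\EA}{\mathcal{E}_{\rm Attn}}
\newcommand{\TF}{\mathbf{TF}}
\newcommand{\cTF}{\mathcal{TF}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trinorm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
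  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title{A Short Proof of the Approximation Rates of Transformer\\ for Long but Sparse Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the approximation rates that Wang and E obtained for Transformer on sequences with long, sparse and nested memories.
One explicit polynomial shows that $T+1$ attention heads can retrieve a token at any lag up to $T$, to any accuracy, with either linear or logarithmic positional encoding.
Hence the attention error can be made arbitrarily small once the number of heads passes a threshold that is linear in the memory lengths, and the rates of all orders follow.
The argument needs no bump functions, no Jackson theorem and no estimate of accumulated errors.
\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} alternates attention (Attn) layers, which move information between positions, with feed-forward (FFN) layers, which act on each position separately.
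\citet{wang} quantified how well this architecture represents a target that depends on a few distant tokens.
Their main result, Theorem~4.4, allows the position of each relevant token to depend on the tokens found before it.
It bounds the error with $H$ heads and width $m$ by a term of order $m^{-1/2}$ plus a term of order $H^{-n}$, for every $n$, with explicit dependence on the memory lengths.

The original proof replaces the indicator of a lag by a smooth bump, estimates its derivatives, applies Jackson's theorem and changes variables.
It then optimizes the division of heads among the memories and follows the errors through the layers.
All this is done once for each of two relative positional encodings (RPE).
Two questions arise:
\begin{itemize}
\item[\bf (i)] {\em Is smooth approximation needed to select one token of a discrete sequence?}
\item[\bf (ii)] {\em Must the retrieval errors be tracked from layer to layer?}
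\end{itemize}

{\bf In this note}, we answer both in the negative. {\bf The contributions} are the following.
\begin{itemize}
\item {\bf Interpolation in place of smooth approximation.}
A polynomial cancels the finitely many lags before the desired one, and a large RPE slope suppresses all lags after it (Lemma~\ref{lem:select}).
The same lines serve both encodings.

\item {\bf A threshold in place of a rate.}
Accuracy now costs no additional heads, so one tolerance can be fixed for all layers.
With $T_i+1$ heads for a memory of length $T_i$, the attention error is as small as we please (Theorem~\ref{thm:threshold}).

\item {\bf The main theorem in full.}
We deduce Theorem~4.4 of \citet{wang} for every $H$, with $C(n)=100^n$ (Theorem~\ref{thm:main}).
Their Theorem~4.1 and Proposition~4.5 are special cases.
The same polynomial gives their Theorems~3.1 and~5.1 (Corollary~\ref{cor:fixed}).
\end{itemize}
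The only outside result we use is the standard approximation theorem for two-layer networks.

\section{Preliminaries}

{\bf Basic notations.}
We write $[T]=\{1,\dots,T\}$ and $\sigma(z)=\max\{z,0\}$, and $\bbI\{\cdot\}$ is an indicator.
Lipschitz constants refer to the Euclidean norm.
The models and targets below are those of \citet{wang}.

\subsection{Sequence modeling}

Inputs $\bX=(\bx_t)_{t\in\mathbb{Z}}$ range over a set $\mathcal X$ of sequences in $\bbR^d$ with $\norm{\bx_t}_2\le1$.
A target $\mathbf H$ has real outputs $y_t=\mathbf H_t(\bX)$, and $\trinorm{\mathbf H}=\sup_{t}\sup_{\bX\in\mathcal X}|\mathbf H_t(\bX)|$.
We say that a value {\em occurs} if it arises for some $t$ and some $\bX\in\mathcal X$.

\subsection{Transformer architecture}

{\bf Positional encoding.}
The set $S$ of visible lags and the penalty $\lambda$ are
\[
S=\{0,1,2,\dots\},\ \lambda(s)=s\quad(\type=\lin);\qquad
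S=\{1,2,\dots\},\ \lambda(s)=\log s\quad(\type=\log).
\]
Put $r_s=e^{-\lambda(s)}$. For both types, $r_s\in(0,1]$ is strictly decreasing and $\sum_{s\in S}r_s^2<\infty$.

{\bf Layers.}
The state $\bu_t\in\bbR^D$ at position $t$ starts as an affine function of $\bx_t$.
In each layer, first each of $H$ heads adds to it
\begin{equation}\label{eq:head}
\sum_{s\in S}\exp\big(\langle\bW_Q\bu_t,\bW_K\bu_{t-s}\rangle\big)\,r_s^{\,p}\;\bW_V\bu_{t-s}.
\end{equation}
The heads act in parallel, each with its own matrices and its own slope $p>0$; we always take $\bW_O=\bm I$.
Then the FFN adds $\Rd\big(\sum_{k=1}^m\bm a_k\sigma(\bm b_k^\top\bu_t+c_k)\big)$.
Here $\Rd$ is the coordinatewise precision operator of \citet[Appendix~C]{wang}:
\[
\Rd(z)={\rm round}(z)\quad(\type=\lin),\qquad \Rd(z)=\log{\rm round}(e^z)\quad(\type=\log),
\]
with ties rounded upward for definiteness. Note that $\Rd(0)=0$.
The last FFN produces the output, with no rounding and no residual connection.

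{\bf Hypothesis classes.}
The $L$-layer networks of this form make up $\cTF^{\type}_{(L,H,m)}$.
The dot-product-free class $\cTF^{{\rm DPF},\type}_{(1,H,m)}$ has one layer and $\bW_Q=\bW_K=\bm 0$, and it divides \eqref{eq:head} by $\sum_{s\in S}r_s^p$.
Neither class restricts $D$ or the size of the weights.
Unused neurons get $\bm a_k=\bm 0$, and unused heads get zero matrices and slope $2$.

\subsection{Approximation by two-layer networks}

The Barron norm $\norm{h}_\cB$ of a function on a cube is the infimum of $\mathbb E\,|a|(\norm{\bm b}_1+|c|)$ over all representations $h(\bz)=\mathbb E\,a\sigma(\bm b^\top\bz+c)$.
It bounds the Lipschitz constant of $h$, and it bounds $|h|$ on $[-1,1]^k$.

\begin{lemma}[{\citealp[Theorem~12]{emww}}, rescaled from the unit cube]\label{lem:barron}
There is an absolute constant $A$ with the following property.
If $R\ge1$, $m\in\bbN_+$ and $h$ is a Barron function on $[-R,R]^k$, then some two-layer ReLU network with $m$ neurons is within $AR\norm{h}_\cB\sqrt{k/m}$ of $h$ on that cube.
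\end{lemma}

\citet{wang} quote the same theorem and absorb its dimension factor in the symbols $\tilde{\mathcal O}$ and $\tilde\Omega$.
We keep the factor visible. For a readout function $f$ of $M+1$ tokens we put
\[
d_*=(M+1)d,\qquad \EF=A\norm{f}_\cB\sqrt{d_*/m}.
\]

\section{Fixed and essentially \texorpdfstring{$M$}{M}-sparse memories}\label{sec:fixed}

This section is a warm-up. The main theorem does not depend on it.

\subsection{Problem formulation}

Let $\rho_1,\dots,\rho_M\in\ell^1(\bbN)$ and $R=\max\{1,\norm{\rho_1}_1,\dots,\norm{\rho_M}_1\}$.
For $f$ Barron and Lipschitz on $[-R,R]^{d_*}$, consider
\begin{equation}\label{eq:fixed}
y_t=f\Big(\bx_t,\ \sum_{s\ge0}\rho_1(s)\bx_{t-s},\ \dots,\ \sum_{s\ge0}\rho_M(s)\bx_{t-s}\Big).
\end{equation}
The memories are {\em fixed} if $\rho_i=\bbI\{\cdot=T_i\}$ with $T_i\in\bbN_+$, and {\em essentially sparse} in general.
Throughout the paper, a memory length $T_i$ has the weight
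\begin{equation}\label{eq:w}
w_i=\begin{cases}e^{0.01T_i},&\type=\lin,\\ T_i^{1.01},&\type=\log,\end{cases}
\qquad\text{so that}\qquad w_i\ge1\quad\text{and}\quad T_i+1\le100\,w_i .
\end{equation}

\subsection{Theoretical results and insights}

\begin{theorem}[One head per lag]\label{thm:fixed}
Let $\mathbf H$ be given by \eqref{eq:fixed}, and let $N_1,\dots,N_M\ge0$ be integers with sum at most $H$.
For either type, every $m\in\bbN_+$ and every $\eta>0$, some $\TF\in\cTF^{{\rm DPF},\type}_{(1,H,m)}$ with $D=d_*$ satisfies
\[
\trinorm{\mathbf H-\TF}\le R\,\EF+\norm{f}_\Lip\Big(\sum_{i=1}^M\Big(\sum_{s\ge N_i}|\rho_i(s)|\Big)^2\Big)^{1/2}+\eta .
\]
\end{theorem}

\begin{corollary}[{\citealp[Theorems~3.1 and~5.1]{wang}}]\label{cor:fixed}
For either type and all $n,H,m\in\bbN_+$, this class attains error at most $R\,\EF+\norm{f}_\Lip\EA$, where:

(A) for fixed memories, $\EA=100^nH^{-n}\big(\sum_iw_i\big)^{n+1}$;

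(B) if $\rho_i(s)=\mathcal O(e^{-\beta s})$ with $\beta>0$, or if $\rho_i(s)=\mathcal O(s^{-\beta})$ and $n\le\beta-1$, then $\EA=CM^{n+1/2}H^{-n}$, with $C$ depending only on $n$ and the bounds on the kernels.
\end{corollary}

Both are proved in Appendix~\ref{app:fixed}.

\section{\texorpdfstring{$K$}{K}-adaptive, long but \texorpdfstring{$M$}{M}-sparse memories}\label{sec:adaptive}

\subsection{Problem formulation}

{\bf Target class.}
Let $M\ge1$ and $0\le K\le M$, and put $L=K+1+\bbI\{M\ge K+1\}$.
Divide $[M]$ into $L-1$ {\em stages}: $I_l=\{l\}$ for $l\le K$, followed by $I_{K+1}=\{K+1,\dots,M\}$ if $M>K$.
The target is
\begin{equation}\label{eq:target}
y_t=f(\bx_t,\bx_{t-t_1},\dots,\bx_{t-t_M}),\qquad
t_i=g_i(\bx_t,\bx_{t-t_1},\dots,\bx_{t-t_{l-1}})\quad(i\in I_l).
\end{equation}
The functions $f$ and $g_i$ are Barron on the corresponding powers of $[-1,1]$, and $f$ is Lipschitz.
Every lag $t_i$ that occurs is an integer in $[T_i]$.

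{\bf Width condition.}
Put $\mu_i=\norm{g_i}_\cB$ for $\type=\lin$, and $\mu_i=T_i\norm{\log g_i}_\cB$ for $\type=\log$.
With its constant written out, the width condition of \citet{wang} is
\begin{equation}\label{eq:width}
m\ \ge\ (16A^2+2)\,d_*\,\max_l\sum_{i\in I_l}\mu_i^2 .
\end{equation}

\subsection{Theoretical results and insights}

\begin{theorem}[Head threshold]\label{thm:threshold}
Let $\mathbf H$ be given by \eqref{eq:target}. Assume \eqref{eq:width} and
\[
H\ \ge\ H_*:=\max_l\sum_{i\in I_l}(T_i+1).
\]
For every $\eta>0$, some $\TF\in\cTF^{\type}_{(L,H,m)}$ with $D=d_*+1+\sum_iT_i$ satisfies $\trinorm{\mathbf H-\TF}\le\EF+\eta$.
\end{theorem}

\begin{theorem}[Main theorem; {\citealp[Theorem~4.4]{wang}}]\label{thm:main}
Let $\mathbf H$ be given by \eqref{eq:target}, let $n,H,m\in\bbN_+$, and assume \eqref{eq:width}.
Then some $\TF\in\cTF^{\type}_{(L,H,m)}$ satisfies
\[
\trinorm{\mathbf H-\TF}\le\EF+\norm{f}_\Lip\,\EA,\qquad
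\EA=\frac{100^n}{H^n}\sqrt{\sum_{l=1}^Kw_l^{2n+2}+\Big(\sum_{l=K+1}^Mw_l\Big)^{2n+2}},
\]
where $w_l=e^{0.01T_l}$ for $\type=\lin$ and $w_l=T_l^{1.01}$ for $\type=\log$.
\end{theorem}

The choices $K=0$ and $K=M$ give Theorem~4.1 and Proposition~4.5 of \citet{wang}.
The proofs are in Appendix~\ref{app:adaptive}.

{\bf Why every order $n$ appears.}
Above the threshold, Theorem~\ref{thm:threshold} beats any positive value of $\EA$.
Below it, $\EA>1$.
Thus Theorem~\ref{thm:threshold} alone covers the range $\EA\le1$, in which the original proof works.
That proof also takes $H$ large in terms of the Lipschitz constants of the $g_i$ \citep[Appendices~C.1 and~D.1]{wang}.
We need neither restriction.

{\bf The roles of RPE and the dot product.}
RPE supplies the functions $r_s^{p},r_s^{p+1},\dots,r_s^{p+T}$ of the lag $s$.
Their span nearly contains the indicator of each lag in $[T]$.
The dot product supplies the coefficients that belong to the lag currently wanted.

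{\bf The cost.}
Our weights grow as $\eta\to0$.
Theorem~\ref{thm:threshold} also stores a lag in $T_i$ coordinates, fewer than one per head used, whereas the original construction stores it in one.
The main theorem constrains neither quantity.
For $\type=\lin$, one coordinate suffices here too (Remark~\ref{rem:D}).

\section{Conclusion and Future Work}

The rates in the number of heads follow from a threshold, and the threshold follows from polynomial interpolation.
The same number of heads suffices for both encodings.
A natural next question is how the two encodings compare when the weights and the embedding dimension are bounded.

\appendix

\section{Detailed Related Works}

{\bf Approximation by Transformer.}
Theorem~\ref{thm:main} is due to \citet{wang}.
We keep the outline of their network: one block of coordinates per memory, a rounded FFN to find a lag, the next Attn layer to fetch the token, and a two-layer readout.
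What changes is the retrieval step and the error analysis.
\citet{rich} use one head of large slope to copy the preceding token, which is the case $N=1$ of Lemma~\ref{lem:select}. For longer lags they state polynomial rates in $H$.
\citet{yu} find a threshold in the number of heads for a different family of targets.
Lemma~\ref{lem:table} follows the scheme of \citet{yun}: quantize the tokens, encode the context in one number, and look up the answer.

{\bf Sums of exponentials.}
It is well known that $N$ exponentials can match any $N$ initial values of a kernel, by inverting a Vandermonde matrix.
See \citet[Proposition~1]{ranmilo}, who also show that real exponentials typically need very large coefficients.
Lemma~\ref{lem:select} is a Newton-basis form of this fact.
It also controls the infinite tail, and it keeps the signs of the coefficients independent of the lag, so that positive attention weights can carry them.
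\citet{francois} prove that $N$ exponentials have squared $\ell^2$ error at least $1-N/(T+1)$ on the indicator of lag $T$.
So for $\type=\lin$ the number of terms in Lemma~\ref{lem:select} cannot be lowered.

\section{Proof of Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write the state as $(\bz_0,\dots,\bz_M)$ with $\bz_i\in\bbR^d$ and $\bz_0=\bx_t$.
We bring $\bz_i$ close to $\hat\bz_i=\sum_{s<N_i}\rho_i(s)\bx_{t-s}\in[-R,R]^d$.
If $N_i=0$, leave $\bz_i=\bm 0$.
Otherwise let the embedding put $\rho_i(0)\bx_t$ in $\bz_i$, and take the kernels $\kappa_B$ of Lemma~\ref{lem:select} with $N=N_i$ and tolerance $\varepsilon$.
Expand
\[
\sum_{1\le B<N_i}\rho_i(B)\kappa_B(s)=\sum_{0\le j<N_i}\alpha_jr_s^{p+j}.
\]
Use one head for each $j$, with slope $p+j$ and a value matrix that copies $\bz_0$ to $\bz_i$ with the factor $\alpha_j\sum_{s\in S}r_s^{p+j}$.
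Then $\norm{\bz_i-\hat\bz_i}_2\le R\varepsilon$.

Take as readout a network $F$ within $R\,\EF$ of $f$, by Lemma~\ref{lem:barron}.
It is globally Lipschitz and independent of $\varepsilon$.
So for small $\varepsilon$ the output is within $R\,\EF+\eta$ of $f(\bx_t,\hat\bz_1,\dots,\hat\bz_M)$.
Finally, $\hat\bz_i$ is within $\sum_{s\ge N_i}|\rho_i(s)|$ of the $i$-th convolution in \eqref{eq:fixed}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
A constant $f$ is represented by one neuron.
Otherwise it suffices to make the square root in Theorem~\ref{thm:fixed} strictly smaller than $\EA$.

(A) If $H\ge\sum_i(T_i+1)$, take $N_i=T_i+1$; the square root is $0$.
If not, take all $N_i=0$; the square root is $\sqrt M$.
In this case \eqref{eq:w} gives $H<100\sum_iw_i$, so $\EA>\sum_iw_i\ge M$.

(B) Take $N_i=\lfloor H/M\rfloor$. Each tail is at most $C(N_i+1)^{-n}<C(M/H)^n$.
\end{proof}

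\section{Proof of Section~\ref{sec:adaptive}}\label{app:adaptive}

By Lemma~\ref{lem:barron}, fix a network $F$ with $m$ neurons that is within $\EF$ of $f$ on $[-1,1]^{d_*}$.

We first dispose of a degenerate case.
Since the Barron norm bounds the function, $\mu_i<1$ forces $\type=\log$ and $t_i\equiv1$.
If this holds for all $i$, a single head computes $\sum_{s\ge1}s^{-p}\bx_{t-s}$, which tends uniformly to $\bx_{t-1}$ as $p\to\infty$.
The readout $F$ then has error at most $\EF+\eta$ for any prescribed $\eta>0$, whatever $H$ is, and both theorems follow.
So we assume $\max_i\mu_i\ge1$.

\subsection{Proof of Theorem~\ref{thm:threshold}}

Write the state as
\[
\bu_t=(\bz_0,\bz_1,\dots,\bz_M,\ \bm\xi_1,\dots,\bm\xi_M,\ 1),\qquad \bz_i\in\bbR^d,\quad\bm\xi_i\in\bbR^{T_i}.
\]
The embedding sets $\bz_0=\bx_t$ and the constant $1$, and these never change.
Every other block starts at zero and is written once.
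The first Attn layer is zero. For $i\in I_l$ the order of events is
\[
(\bz_0,\dots,\bz_{l-1})\ \xrightarrow{\ \text{FFN }l\ }\ \bm\xi_i\text{ encodes }t_i\ \xrightarrow{\ \text{Attn }l+1\ }\ \bz_i\approx\bx_{t-t_i}.
\]

\noindent\underline{{\bf Step I.} Choose the networks, and then the tolerance.}

Let $\delta_i=1/2$ for $\type=\lin$ and $\delta_i=1/(2T_i)$ for $\type=\log$.
Consecutive values among $\lambda(1),\dots,\lambda(T_i)$ differ by at least $2\delta_i$.
If $\mu_i\ge1$, Lemma~\ref{lem:barron} gives a network $G_i$ with $\lceil16A^2d_*\mu_i^2\rceil$ neurons such that
\[
|G_i(\bx_t,\bx_{t-t_1},\dots,\bx_{t-t_{l-1}})-\lambda(t_i)|\le\delta_i/2\qquad(i\in I_l).
\]
If $\mu_i<1$, then $G_i=0$ does this with no neurons.
By \eqref{eq:width}, the networks of any one stage, together with one constant neuron, fit in width $m$.

The networks $G_1,\dots,G_M,F$ are globally Lipschitz.
Fix $\varepsilon>0$ so small that moving each token argument by at most $\varepsilon$ changes every $G_i$ by less than $\delta_i/2$, and $F$ by at most $\eta$.
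We arrange, by induction on $l$, that after Attn layer $l+1$
\begin{equation}\label{eq:inv}
\norm{\bz_i-\bx_{t-t_i}}_2\le\varepsilon\qquad\text{for all }i\in I_l,\ t\in\mathbb{Z},\ \bX\in\mathcal X .
\end{equation}

\noindent\underline{{\bf Step II.} FFN layer $l$ finds the lags exactly.}

Let $i\in I_l$.
By \eqref{eq:inv} for the earlier stages, $|G_i(\bz_0,\dots,\bz_{l-1})-\lambda(t_i)|<\delta_i$.
So $t_i$ is the largest $B\in[T_i]$ with $\lambda(B)-\delta_i\le G_i(\bz_0,\dots,\bz_{l-1})$.
By Lemma~\ref{lem:round}, this FFN can write the blocks $\bm\xi_i$, $i\in I_l$, so that every function of $t_i$ is a linear form in $\bm\xi_i$.

\medskip
\noindent\underline{{\bf Step III.} Attn layer $l+1$ fetches the tokens.}

For $i\in I_l$, take $p$, $c_j$ and $\kappa_B$ from Lemma~\ref{lem:select} with $N=T_i+1$ and our $\varepsilon$.
Note that $[T_i]\subset S_N$ for both types.
For each $j=0,\dots,T_i$, use one head with slope $p+j$.
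Its query is $\log c_j(t_i)$, which is a linear form in the state by Step~II.
Its key is the constant $1$, and its value matrix sends $(-1)^j\bz_0$ to the block $\bz_i$.
By \eqref{eq:head}, these heads write
\[
\bz_i=\sum_{s\in S}\sum_{j=0}^{T_i}(-1)^jc_j(t_i)\,r_s^{p+j}\,\bx_{t-s}=\sum_{s\in S}\kappa_{t_i}(s)\,\bx_{t-s}.
\]
Since $\norm{\bx_{t-s}}_2\le1$, Lemma~\ref{lem:select} gives \eqref{eq:inv}.
The layer uses $\sum_{i\in I_l}(T_i+1)\le H$ heads.

\medskip
\noindent\underline{\bf The final bound.}

After Attn layer $L$, \eqref{eq:inv} holds for every stage.
The last FFN outputs $F(\bz_0,\dots,\bz_M)$.
This is within $\eta$ of $F(\bx_t,\bx_{t-t_1},\dots,\bx_{t-t_M})$, hence within $\EF+\eta$ of $y_t$. \qed

\begin{remark}[Embedding dimension]\label{rem:D}
For $\type=\lin$ one can translate a single kernel, as in \citet[Lemma~F.2]{wang}.
The function $s\mapsto\kappa_{T_i}(s+T_i-B)$ is within $\varepsilon$ of $\bbI\{s=B\}$ in $\ell^1(S)$, and the logarithms of its absolute coefficients are affine in $B$.
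So $\bm\xi_i$ can be replaced by the number $\Rd(G_i)=t_i$, which gives $D=(M+1)(d+1)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

A constant $f$ is represented by one neuron, so assume $\norm{f}_\Lip>0$.
If $H\ge H_*$, apply Theorem~\ref{thm:threshold} with $\eta=\norm{f}_\Lip\EA$.

Now let $H<H_*$, and put $W=\max_l\sum_{i\in I_l}w_i$.
By \eqref{eq:w} we have $H<100W$, so
\[
\EA\ge(100W/H)^n\,W>W .
\]
If $W\ge\sqrt M$, ignore the memories and output $F(\bx_t,\bm 0,\dots,\bm 0)$.
The error is at most $\EF+\norm{f}_\Lip\sqrt M$, as required.

If $W<\sqrt M$, there are at least two stages, since a single stage would give $W\ge M$.
Thus $L\ge3$. Also $m\ge d_*\ge d+1$ by \eqref{eq:width}.
Lemma~\ref{lem:table} with $\eta=\norm{f}_\Lip\EA$ completes the proof. \qed

\section{Key Lemmas about Approximation}

\subsection{Selecting a lag}

Let $S_N$ consist of the $N$ smallest elements of $S$.

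\begin{lemma}\label{lem:select}
For $N\in\bbN_+$ and $\varepsilon>0$, there are $p\ge2$ and positive numbers $c_j(B)$ such that, for every $B\in S_N$,
\[
\kappa_B(s):=\sum_{j=0}^{N-1}(-1)^jc_j(B)\,r_s^{p+j}
\qquad\text{satisfies}\qquad
\sum_{s\in S}\big|\kappa_B(s)-\bbI\{s=B\}\big|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix $B\in S_N$ and put
\[
P(z)=(2-z)^k\prod_{u\in S,\ u<B}(r_u-z),\qquad
\kappa_B(s)=\Big(\frac{r_s}{r_B}\Big)^p\,\frac{P(r_s)}{P(r_B)},
\]
where $k\ge0$ is chosen so that $\deg P=N-1$.
Every factor has the form $a-z$ with $a>r_B>0$.
Hence $P(r_B)>0$, and the coefficient of $z^j$ is nonzero with sign $(-1)^j$.
So $\kappa_B$ has the stated form.
It vanishes for $s<B$ and equals $1$ at $s=B$, while
\[
\sum_{s>B}|\kappa_B(s)|\le\frac{\max_{[0,1]}|P|}{P(r_B)}\Big(\frac{r_{B+1}}{r_B}\Big)^{p-2}\sum_{s>B}\frac{r_s^2}{r_B^2}\ \longrightarrow\ 0\qquad(p\to\infty).
\]
One large $p$ serves all of the finitely many $B$.
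\end{proof}

\subsection{Rounding}

\begin{lemma}\label{lem:round}
Let $\tau_1<\dots<\tau_N$.
Let $G$ be a two-layer network that is bounded and at least $\tau_1$ on the states that occur, and put $\nu=\max\{j:\tau_j\le G\}$.
Using the neurons of $G$ and the constant neuron $\sigma(1)$, a rounded FFN can fill $N$ empty coordinates so that every function of $\nu$ is a linear form in them.
No other coordinate changes.
\end{lemma}

\begin{proof}
Let $(\theta,\gamma)=(\frac12,1)$ for $\type=\lin$ and $(\theta,\gamma)=(\log\frac32,\log2)$ for $\type=\log$.
Then $\Rd(\theta+z)=\gamma\,\bbI\{z\ge0\}$ for $|z|<\frac12$.
Write $\Rd(\theta+a(G-\tau_j))$ in the $j$-th coordinate, with $a>0$ small.
The result is $\gamma(1,\dots,1,0,\dots,0)$ with $\nu$ ones.
These $N$ vectors form a basis of $\bbR^N$, so a linear form can take any prescribed values on them.
\end{proof}

The last lemma is used only when $H<H_*$ and $M>W^2$, where its purpose is to keep $C(n)$ independent of $M$.
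Unlike Theorem~\ref{thm:threshold}, it needs a very large embedding dimension.

\begin{lemma}\label{lem:table}
Let $\mathbf H$ be given by \eqref{eq:target}, and let $L\ge3$, $H\ge1$ and $m\ge d+1$.
For every $\eta>0$, some $\TF\in\cTF^{\type}_{(L,H,m)}$ satisfies $\trinorm{\mathbf H-\TF}\le\eta$.
\end{lemma}

\begin{proof}
Let $T=\max_iT_i$.
The $g_i$ are Lipschitz and the $t_i$ are integers.
By induction on $i$, any two occurring windows $(\bx_t,\dots,\bx_{t-T})$ within a small fixed distance therefore have the same lags.
Cut $[-1,1]^d$ into $q^d$ equal cubes, and let $v_t\in\{0,\dots,q^d-1\}$ label the cube of $\bx_t$.
As $f$ is Lipschitz, for large $q$ some function $Y$ of the word $(v_t,\dots,v_{t-T})$ is within $\eta$ of $y_t$.
We compute $Y$ exactly.

In the first FFN, apply Lemma~\ref{lem:round} to $\sigma(x_{t,k}+1)$ for each $k\in[d]$, with $\tau_j=2(j-1)/q$, $j\in[q]$.
This takes $d+1$ neurons and makes $v_t=\sum_k(\nu_k-1)q^{k-1}$ a linear form in the state.
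One head with zero query in the second layer then makes $U=\sum_{s\ge0}r_s^pv_{t-s}$ a linear form.
(For $\type=\log$, put $r_0=2$; the term $s=0$ is already available.)
Choose $p\ge2$ so large that
\[
q^d\sum_{s>B}r_s^p<r_B^p\qquad(0\le B\le T).
\]
Then the numbers $\tau_\omega=\sum_{s=0}^Tr_s^p\omega_s$ increase strictly with the word $\omega$ in lexicographic order, and the largest one not exceeding $U$ belongs to the current word.
In the second FFN, Lemma~\ref{lem:round} with $G=\sigma(U)$ makes $Y$ a linear form.
The last FFN outputs $\sigma(Y)-\sigma(-Y)$, and all other sublayers are zero.
\end{proof}

\end{document}
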